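\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gr}{\nabla_{\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\title{A Catapult Flow for Nesterov's Method with Large Momentum\\ at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regis and Chewi modeled momentum methods that hover at the edge of stability by a rod in phase space, and found that the model deteriorates when the momentum $\beta$ is large. We determine when hovering ends for Nesterov momentum in a valley, and what replaces it. The loss is a smooth function $L_0+\eps L_1$, where $L_0$ has a nondegenerate manifold of minimizers. At the threshold, the sharpness is a simple eigenvalue with nonzero gradient. Gradients carry bounded, polynomially small noise, and $\Lambda$ is the logarithm of the ratio of the drift per step to this noise. We let $\eps\to0$ and $\beta\to1$. If $\eps\Lambda/(1-\beta)^2\to0$, the iterates converge to the central flow. This condition is also necessary when gradient flow reaches the edge transversally. The reason is an impact law: if $(1-\beta)^3\ll\eps$, a transversal first contact throws the iterates back along the inward normal, with their normal speed multiplied by $(4k+o(1))\Lambda$. The constant $4k\approx5.22$ comes from the Blasius boundary-layer equation and depends on neither the loss nor the dimension. When $\eps\Lambda/(1-\beta)^2$ has a finite positive limit, the iterates converge to gradient flow interrupted by jumps along geodesics, provided the impacts are transversal and the jumps stay in the stable region.
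\end{abstract}

\section{Introduction}\label{sec:intro}

In full-batch training, the largest Hessian eigenvalue, or \emph{sharpness}, typically climbs until the optimizer becomes linearly unstable and then remains near that value. This \emph{edge of stability} has been documented for gradient descent, momentum methods and Adam \citep{cohen21,cohen22}.

Two families of continuous-time models describe it. Central flow \citep{cohen25} constrains gradient flow to the stable region, with the oscillation acting as a contact force. Rod flow \citep{rod} follows the midpoint and half-difference of consecutive iterates. Regis and Chewi \citep{adamrod} extended rod flow to momentum methods by giving the rod a momentum coordinate.

Their model assumes that the oscillation has reached a steady state. They report that it loses accuracy for large $\beta$, suggest $4$-cycles as a possible cause, and ask for a characterization of its breakdown. Large momentum matters: on a problem with condition number $1/\eps$, acceleration requires $1-\beta\asymp\sqrt\eps$.

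This raises a question about the optimizer itself. How large can the momentum be before the iterates stop hovering, and what do they do beyond that point? We answer it for Nesterov momentum in a smooth valley of any dimension, with one unstable direction at a time and small gradient noise.

\subsection{Our Approach}

In phase space, the center of the rod has inertia. The oscillation therefore changes the center's velocity, and the change survives after the oscillation has died out. We treat a contact with the edge as a collision and resolve it in two stages.

First, the center passes the threshold while the rod is still at the noise level. The rod needs a factor of about $e^{\Lambda}$ of growth before it has any effect, and this delay fixes the overshoot. Second, the rod delivers a short impulse. After rescaling, the growth rate during the impulse obeys
\[
F'''+FF''=0,
\]
with no dependence on the loss. This is the Blasius equation of fluid mechanics, and the solution that appears is its mixing layer. Matching the two stages gives the outgoing velocity.

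\subsection{Contributions}

The following results hold under assumptions (A1)--(A4) of Section~\ref{sec:valley}. Write $\rho=\lim\eps\Lambda/(1-\beta)^2$.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item An impact law with a universal constant, for a transversal first contact when $(1-\beta)^3\ll\eps$ (Theorem~\ref{thm:impact}).
\item Convergence to the central flow when $\rho=0$ (Theorem~\ref{thm:central}). This threshold is sharp if gradient flow meets the edge transversally (Corollary~\ref{cor:sharp}).
\item A new limit for $0<\rho<\infty$, the \emph{catapult flow}, valid through finitely many transversal impacts whose jumps stay in the stable region (Theorem~\ref{thm:catapult}).
\item Runaway for $\rho=\infty$, which includes the accelerated tuning. Each of any fixed number of transversal impacts multiplies the speed by a factor of order $\Lambda$ (Theorem~\ref{thm:runaway}).
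\end{itemize}

\section{Related Work}

\textbf{Edge of stability.} Damian, Nichani and Lee \citep{damian} identified the feedback by which oscillation lowers the sharpness. The force in our equations is theirs. Arora, Li and Panigrahi \citep{arora} proved limit theorems along a manifold of minimizers for normalized variants of gradient descent. Berthier \citep{berthier} derived the central flow of gradient descent by a multiple-scales expansion in a valley model of the kind used here. Averaging principles for central flows are studied in \citep{averaging}.

\textbf{Momentum.} The closest work is the phase-space rod flow \citep{adamrod} and its sequel \citep{unify}, which derives central flows for momentum methods and tests them on neural networks. The word \emph{catapult} is due to Lewkowycz et al.\ \citep{lewkowycz}. Phunyaphibarn et al.\ \citep{phun} found that heavy ball momentum produces much larger drops in sharpness than gradient descent does. Our results give an asymptotic law for such an effect under Nesterov momentum. In the stable region, second-order ODE limits of Nesterov's method are well known \citep{su}. We are not aware of earlier work that continues them through a contact with the edge.

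\textbf{Delayed instability.} Slow passage through a bifurcation delays the instability \citep{neishtadt,baesens}, and noise limits the delay \citep{berglund}. Our slow-manifold expansion and our delay computation use these classical ideas. The importance of a noise floor at the edge of stability is noted in \citep{marion,unify}. The mixing-layer solution of the Blasius equation was computed by Lock \citep{lock}.

\section{Nesterov Momentum in a Valley}\label{sec:valley}

\subsection{Setup}

In the parameterization of \citep{adamrod}, Nesterov momentum is
\[
m_{t+1}=\beta m_t+(1-\beta)\nabla L(w_t-\eta\beta m_t),\qquad w_{t+1}=w_t-\eta m_{t+1}.
\]
We hold the gradient step $\eta(1-\beta)$ fixed and absorb it into the loss. With $p_t=-\eta m_t$ and gradient noise of size $\sigma$, the iteration becomes
\begin{equation}\label{eq:nag}
p_{t+1}=\beta p_t-\nabla L(w_t+\beta p_t)+\sigma\xi_t,\qquad w_{t+1}=w_t+p_{t+1},\qquad L=L_0+\eps L_1 .
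\end{equation}
Its sharpness threshold is $2(1+\beta)/(1+2\beta)$, which tends to $4/3$ as $\beta\to1$. We write $\gamma=1-\beta>0$ and assume the following throughout.

\begin{enumerate}[label=(A\arabic*),leftmargin=*,itemsep=2pt]
\item $L_0,L_1\in C^\infty(\R^d)$, and $\Gamma$ is a smooth embedded submanifold with $0<\dim\Gamma<d$. At each $y\in\Gamma$ we have $\nabla L_0(y)=0$, and $H(y)=\nabla^2L_0(y)$ is positive semidefinite with kernel $T_y\Gamma$.
\item Let $S(y)$ be the top eigenvalue of $H(y)$. The \emph{stable region} is $\Omega=\{S<4/3\}$ and the \emph{edge} is $E=\{S=4/3\}$. On $E$, this eigenvalue is simple and its gradient $\gr S$ along $\Gamma$ is nonzero. Put $n=\gr S/|\gr S|$.
\item The $\xi_t$ are i.i.d.\ with a fixed law that is bounded, has mean zero, and has positive definite covariance.
\item The iterates start at rest at a fixed point of the stable region: $w_0=y_0\in\Omega$ and $p_0=0$. The parameters satisfy $\eps\to0$, $\gamma\to0$ and $\eps^A\le\sigma\le\eps^2$ for a fixed $A\ge2$.
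\end{enumerate}
Since $\Gamma$ may be replaced by an open subset, (A1) and (A2) are needed only near the limiting path. A fixed positive definite preconditioner is covered by a linear change of variables.

\subsection{Scales}

Define the drift per step $s>0$ and the logarithmic signal-to-noise ratio $\Lambda$ by
\begin{equation}\label{eq:scales}
s(s+\gamma)=\eps,\qquad \Lambda=\log(s/\sigma).
\end{equation}
For small $\eps$ we have $\eps\le s\le\sqrt\eps$ and $\log(1/\eps)\le\Lambda\le A\log(1/\eps)$. Slow time is $\tau=st$. Passing to a subsequence if necessary, we suppose that the limits
\[
\mu=\lim\frac{s}{s+\gamma}\in[0,1],\qquad
\rho=\lim\frac{\eps\Lambda}{\gamma^2}=\lim\frac{\Lambda s}{\gamma}\in[0,\infty]
\]
exist. If $\rho<\infty$, then $\mu=0$ and $s\sim\eps/\gamma$.

\subsection{Stable Flow and Central Flow}

The \emph{stable flow} is the path in $\Gamma$ with $y(0)=y_0$ and
\begin{equation}\label{eq:stable}
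\mu\,D_\tau\dot y+(1-\mu)\,\dot y=-\gr L_1(y),
\end{equation}
where $D_\tau$ is the covariant derivative. If $\mu>0$, we also impose $\dot y(0)=0$. If $\mu=0$, this is gradient flow.

The \emph{central flow} is the Lipschitz path in $\Omega\cup E$ with $y(0)=y_0$ and, for almost every $\tau$,
\begin{equation}\label{eq:central}
\dot y=-\gr L_1(y)-\lambda\, n(y),\qquad \lambda\ge0,\qquad \lambda=0\ \text{ when } y\in\Omega .
\end{equation}

\section{The Impact Law}\label{sec:impact}

\subsection{Reduced Rod Equations}

We begin with an informal calculation, which Appendices~\ref{app:rod} and~\ref{app:impact} make rigorous. Let $v$ be the velocity of the center, $a$ the half-length of the rod, and $g\approx\frac94(S-\frac43)$ the rod's growth rate per step. During a contact, the leading terms are
\begin{equation}\label{eq:reduced}
\frac{da}{dt}=ga,\qquad \frac{dv}{dt}=-2a^2\,\gr g,\qquad \frac{dg}{dt}=\ip{\gr g}{v}.
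\end{equation}
Suppose $g$ crosses zero at rate $c_*s$. Noise gives the rod a length of about $\sigma s^{-1/4}$, and the force matters once the length is about $s^{3/4}$. The ratio of the two is $e^\Lambda$. The force thus acts when $\int g\,dt\approx\Lambda$, by which time $g$ has reached
\[
g_1=\sqrt{2c_*s\Lambda}.
\]
Equations \eqref{eq:reduced} imply $g'''=2gg''$. In the time $x=2g_1t$, the function $F=-g/g_1$ therefore solves
\begin{equation}\label{eq:blasius}
F'''+FF''=0,\qquad F''>0,\qquad (F,F',F'')\to(-1,0,0)\ \text{ exponentially fast as } x\to-\infty .
\end{equation}
This solution is unique up to translation and has a finite terminal slope (Lemma~\ref{lem:blasius}). We set
\[
k=F'(+\infty).
\]
After the impulse, $g$ falls at rate $2kg_1^2=4k\Lambda\cdot c_*s$.

In the usual normalization $2f'''+ff''=0$ with $f'(+\infty)=1$, the mixing layer has $f(-\infty)\approx-1.2385$ \citep{lock}. Hence $k=2/f(-\infty)^2\approx1.304$. The proofs do not use this numerical value.

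\subsection{Rebound from the Edge}

\begin{theorem}[Impact law]\label{thm:impact}
Assume (A1)--(A4) and $(1-\beta)^3/\eps\to0$. Suppose the stable flow first meets $E$ at time $\tau_1$, at a point $y_*$, with $\alpha_1=\ip{\dot y(\tau_1)}{n(y_*)}>0$. Then there are random times $t^-<t^+$ such that, in probability,
\[
st^\pm\to\tau_1,\qquad \max_{t^-\le t\le t^+}|w_t-y_*|\to0,
\]
and
\[
\frac{p_{t^-}}{s}\to\dot y(\tau_1),\qquad\qquad \frac{p_{t^+}}{\Lambda s}\to-4k\,\alpha_1\,n(y_*).
\]
\end{theorem}

The coefficient of restitution is thus $(4k+o(1))\Lambda$. Less noise produces a harder rebound. The outgoing direction is normal to the edge because the impulse dominates the incoming tangential velocity. The proof also shows that the unstable coordinate changes sign at every step of the impulse, so this mechanism involves no $4$-cycle.

\section{Limiting Flows}\label{sec:flows}

After a rebound, friction stops the center over a distance of order $\Lambda s/\gamma$. This explains why $\rho$ selects the limit.

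\begin{table}[h]
\centering
\caption{The three regimes, under the hypotheses of the theorems below.}
\begin{tabular}{lll}
\toprule
Momentum & $\rho$ & Behavior at the edge\\
\midrule
$1-\beta\gg\sqrt{\eps\Lambda}$ & $0$ & central flow\\
$1-\beta\asymp\sqrt{\eps\Lambda}$ & finite and positive & jumps along geodesics\\
$1-\beta\ll\sqrt{\eps\Lambda}$ & $\infty$ & speed grows at each impact\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Hovering}

\begin{theorem}[Central flow]\label{thm:central}
Assume (A1)--(A4) and $\rho=0$. If the central flow $y$ exists on $[0,T]$, then $\sup_{\tau\le T}|w_{\lfloor\tau/s\rfloor}-y(\tau)|\to0$ in probability.
\end{theorem}

No transversality is needed here, and the path may join and leave the edge any number of times.

\subsection{Catapult Flow}

For $0<\rho<\infty$, the \emph{catapult flow} starts at $y_0$ and follows $\dot y=-\gr L_1(y)$ in $\Omega$. On reaching a point $y\in E$, it jumps:
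\begin{equation}\label{eq:jump}
y\ \longmapsto\ \exp_y\!\big(-4k\rho\,\alpha(y)\,n(y)\big),\qquad \alpha(y)=\ip{-\gr L_1(y)}{n(y)} .
\end{equation}
Here $\exp$ is the Riemannian exponential map of $\Gamma$. The length of the jump is proportional to the speed at which progressive sharpening carried the flow into the edge.

We call the flow \emph{regular} on $[0,T]$ if it has finitely many impacts, none at time $T$, and each has two properties. First, $\alpha>0$. Second, the geodesic segment in \eqref{eq:jump} exists and lies in $\Omega$ apart from its initial point.

\begin{theorem}[Catapult flow]\label{thm:catapult}
Assume (A1)--(A4) and $0<\rho<\infty$. If the catapult flow $y$ is regular on $[0,T]$, then $w_{\lfloor\tau/s\rfloor}\to y(\tau)$ in probability, uniformly on every closed subset of $[0,T]$ that contains no impact time. At each impact, the iterates trace the geodesic segment, up to an error $o(1)$, in $o(1/s)$ steps.
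\end{theorem}

Between impacts, the limiting sharpness is strictly below the threshold.

For example, take the two-layer scalar network $L_0(w)=\frac12(w_1w_2-\frac12)^2$ with $L_1(w)=-w_1$. On the positive branch of the hyperbola of minimizers, $S=w_1^2+w_2^2$, and $\Omega$ is a bounded arc. The central flow stops at one end of the arc. For small $\rho>0$, the catapult flow is thrown back from that end and returns periodically.

\subsection{The Accelerated Regime}

Now let $\rho=\infty$, and suppose the stable flow first meets $E$ at $y^{(1)}$ with normal velocity $\alpha_1>0$. Let $\ell_j$ be the unit-speed geodesic that leaves $y^{(j)}$ in the direction $-n(y^{(j)})$. Fix $J\ge1$. For each $j<J$, suppose that $\ell_j$ stays in $\Omega$ until it meets $E$ at a point $y^{(j+1)}$, with $\alpha_{j+1}=\ip{\dot\ell_j}{n(y^{(j+1)})}>0$.

\begin{theorem}[Runaway]\label{thm:runaway}
Under (A1)--(A4) and these hypotheses, the following holds with probability tending to one. Within $o(1/s)$ steps of the first contact, and up to an error $o(1)$, the iterates trace the chords $\ell_1,\dots,\ell_{J-1}$ and then any given compact initial arc of $\ell_J$ that lies in $\Omega$ apart from its initial point. For $j\le J$, they leave $y^{(j)}$ with speed
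\[
(1+o(1))\,(4k\Lambda)^j\,\alpha_1\cdots\alpha_j\,s .
\]
\end{theorem}

\subsection{The Sharp Threshold}

\begin{corollary}\label{cor:sharp}
Assume (A1)--(A4). Suppose gradient flow from $y_0$ first meets $E$ transversally before time $T$, and the central flow exists on $[0,T]$. Then $w_{\lfloor\tau/s\rfloor}$ converges to the central flow, uniformly on $[0,T]$ in probability, if and only if
\[
\frac{\eps\Lambda}{(1-\beta)^2}\to0 .
\]
\end{corollary}

\section{Conclusion}

\paragraph{Limitations.} The theorems concern the discrete iterates. They locate the end of the hovering regime that rod flow presupposes, but they are not error bounds for the rod flow ODE. They are asymptotic in a fixed dimension, and the proof of the impact law incurs relative errors of order $\log\Lambda/\Lambda$, so convergence may be slow. We report no experiments. Noiseless iterates and multiple eigenvalues at the edge are not covered, nor are grazing impacts when $\rho>0$.

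\paragraph{Future work.} Nesterov's look-ahead damps every stable normal mode even at $\beta=1$, and our proofs rely on this. Heavy ball has no such damping, so its oscillation should outlast the impact and obey a different law. For Adam and NAdam, the second moment gives another way to absorb the overshoot. It would be useful to know how much of the impulse it removes.

\appendix

\section{Notation}

Let $\pi$ be the nearest-point projection onto $\Gamma$, and let $\Pi_y$ be the orthogonal projection onto $T_y\Gamma$.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$y_t=\pi(w_t)$, \ $v_t=\Pi_{y_t}p_t$ & Position and velocity along the valley\\
$\zeta_t=(w_t^\perp,p_t^\perp)=(w_t-y_t,\ p_t-v_t)$ & Normal part of the phase-space point\\
$z_t$ & $\zeta_t$ minus its slowly varying part\\
$a_t$ & Signed half-length of the rod\\
$g_t=g(y_t)$ & Growth rate of the rod\\
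\bottomrule
\end{tabular}
\end{center}

Constants $c,C$ and implied constants are independent of $\eps,\gamma,\sigma$ and $t$. All claims are for sufficiently small $\eps$ and $\gamma$. A quantity is \emph{known at time $t$} if it is determined by $\xi_0,\dots,\xi_{t-1}$. We often use $e^{-\Lambda}\le\eps$, and the fact that every power of $\Lambda$ is smaller than every negative power of $s$.

\section{Rod Equations in a Valley}\label{app:rod}

Fix a compact set $\cK\subset\Gamma$ containing $y_0$. In applications, its interior contains the limiting path. The objects below are constructed on a slightly larger set, so a single step does not leave their domain.

\begin{lemma}\label{lem:rod}
Let $\eps\le\kappa\le\eps^{1/5}$. There are a collar $\cC=\{|S-\frac43|\le c_0\}$ of the edge, a variable $z_t=\zeta_t+O(|v_t|^2+\eps)$, norms $\|\cdot\|_y$ uniformly equivalent to the Euclidean norm, and a continuous function $g(y)=g(y,\gamma)$ with the following properties.

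We have $g(\cdot,0)<0$ on $\Omega$. On $\cC$, the function $g$ is a smooth function of $(S,\gamma)$, and
\[
g=\tfrac94(S-\tfrac43)+O\big((S-\tfrac43)^2+\gamma\big).
\]
Call $t$ \emph{admissible} if $y_r\in\cK\cap(\Omega\cup\cC)$ and $|v_r|,|z_r|\le\kappa$ for all $r\le t$. Write $\|z_t\|=\|z_t\|_{y_t}$. At admissible times,
\begin{align}
y_{t+1}-y_t&=v_{t+1}+O(\kappa|v_{t+1}|),\label{eq:y}\\
\Pi_{y_t}v_{t+1}&=\beta v_t-\eps\gr L_1(y_t)+f_t+O(|v_t||z_t|+|v_t|^3+\kappa\eps),\label{eq:v}\\
\|z_{t+1}\|&\le e^{g_t+C\kappa}\|z_t\|+C\sigma,\label{eq:z}
\end{align}
where $f_t=O(|z_t|^2)$. If also $y_t\in\cC$, there is a scalar $a_t$ with $c|a_t|\le|z_t|\le C(|a_t|+\sigma)$ such that
\begin{align}
f_t&=-2a_t^2\big(\gr g(y_t)+O(|g_t|+\gamma+\kappa)\big),\label{eq:f}\\
a_{t+1}&=-e^{\tilde g_t}a_t+\sigma\ip{j_t}{\xi_t}+O(\kappa\sigma).\label{eq:a}
\end{align}
Here $\tilde g_t=g_t+O(\kappa)$ and $j_t=\frac34\varphi(y_t)+O(|g_t|+\gamma)$ are known at time $t$. The vector $\varphi$ is the top unit eigenvector of $H$, with its sign continued along the trajectory.

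Equation \eqref{eq:v} also holds with $v_{t+1}$ on the left if $|v_t|^3$ is replaced by $|v_t|^2$. Finally, for each fixed $\delta>0$ and all small $\eps$, at admissible times
\begin{equation}\label{eq:dead}
g_t\le-\delta\quad\Longrightarrow\quad |z_t|\le C\eps .
\end{equation}
\end{lemma}

\begin{proof}
One step of \eqref{eq:nag} is a smooth function of $(y,v,\zeta,\eps,\gamma,\sigma\xi)$. It fixes $(y,0,0)$ when $\eps=\sigma=0$. Primes denote the next iterate.

\paragraph{Step 1: Tangential motion.}
We have $w=y'+(w'^\perp-p'^\perp)-v'$, and $\pi$ sends $y'$ plus a small normal vector to $y'$. Hence
\begin{equation}\label{eq:y0}
y'-y=v'+O\big((|\zeta'|+|v'|)|v'|\big).
\end{equation}
Put $q=w^\perp+\beta p^\perp$. Taylor expansion at $y$ gives
\[
\nabla L_0(w+\beta p)=Hq+\tfrac12\nabla^3L_0[\beta v+q,\beta v+q]+O(|v|^3+|\zeta|^3).
\]
In particular $|\zeta'|\le C(|\zeta|+|v|^2+\eps)$. Differentiating $H|_{T\Gamma}=0$ along $\Gamma$ shows that $\nabla^3L_0$ vanishes on three tangent vectors. Also $\Pi_yv'=\Pi_yp'-\Pi_yp'^\perp$, where $|\Pi_yp'^\perp|\le C|v'||\zeta'|$ by \eqref{eq:y0}. These facts give $|v'|\le C(|v|+|\zeta|^2+\eps)$ and
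\begin{equation}\label{eq:v0}
\Pi_yv'=\beta v-\eps\gr L_1-\tfrac12\Pi_y\nabla^3L_0[q,q]
+O\big(|v||\zeta|+|v|^3+|\zeta|^3+\eps(|v|+|\zeta|+\eps)\big).
\end{equation}
The noise is included in the error because $\sigma\le\eps^2$. Moreover, $v'-\Pi_yv'=O(|v'|^2)$.

\paragraph{Step 2: Normal spectrum.}
We have $\zeta'=M\zeta+O(|v|^2+|\zeta|^2+\eps)$ for a smooth matrix $M=M(y,\gamma)$. On a normal eigenvector of $H$ with eigenvalue $\lambda$, it acts as
\[
\begin{pmatrix}1-\lambda&\beta(1-\lambda)\\-\lambda&\beta(1-\lambda)\end{pmatrix},
\qquad\text{with characteristic polynomial }\ \chi(X)=X^2-(1-\lambda)\big((1+\beta)X-\beta\big).
\]
We extend $M$ by zero on tangent vectors. Since $\chi(1)=\lambda>0$, the spectrum of $M$ stays away from $1$.

For $\beta=1$ and $0<\lambda<\frac43$, both roots lie in the open unit disc, because $|\chi(0)|<1$ and $\chi(\pm1)>0$. At $\lambda=\frac43$ the roots are $-1$ and $\frac13$, with eigenvectors $(1,2)$ and $(1,-2)$. The first root has derivative $-\frac94$ in $\lambda$.

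Near the edge, $M$ therefore has a simple eigenvalue $-e^{g}$ with eigenvector $(\varphi,(1+e^{-g})\varphi)$. The other eigenvalues have modulus uniformly below some $\vartheta_1<1$. Write a vector $z$ as $a$ times this eigenvector plus a vector $b$ in the complementary invariant subspace. With $|b|_y^2=\sum_{i\ge0}\vartheta_1^{-2i}|M^ib|^2$, we have $|Mb|_y\le\vartheta_1|b|_y$. We use the quadratic form $a^2+|b|_y^2$ on a neighborhood of the edge where $e^g\ge(1+\vartheta_1)/2$.

On the part of $\Omega$ outside a smaller neighborhood, the spectral radius $\operatorname{rad}M$ is uniformly below some $\vartheta<1$. There we use the form $\sum_i\vartheta^{-2i}|M^iz|^2$. Gluing the two forms with a partition of unity gives smoothly varying norms with
\[
\|Mz\|_y\le e^{g(y)}\|z\|_y,\qquad g=\log\max(\operatorname{rad}M,\vartheta).
\]
Choose $c_0$ so small that $y_0\notin\cC$ and $\operatorname{rad}M>\vartheta$ on $\cC$. The two definitions of $g$ then agree on $\cC$.

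\paragraph{Step 3: Removing the slow response.}
Curvature of the valley and the term $\eps L_1$ displace $\zeta$ by much more than $\sigma$. We show that this displacement does not seed the oscillation.

For any fixed $D$, we construct a function $\Psi(y,v,\eps)$ with values in $(T_y\Gamma^\perp)^2$, polynomial in $(v,\eps)$ and smooth in $(y,\gamma)$. It has the property that a noiseless step from $\zeta=\Psi(y,v,\eps)$ leaves a residual
\[
\zeta'-\Psi(y',v',\eps)=O\big((|v|+\eps)^D\big).
\]
Start from $\Psi=0$, and suppose the residual has order $i\ge1$. Its part of degree $i$ takes values in $(T_y\Gamma^\perp)^2$. Adding a homogeneous polynomial $\psi$ of degree $i$ changes that part by
\[
M\psi(y,v,\eps)-\psi\big(y,\ \beta v-\eps\gr L_1(y),\ \eps\big).
\]
The eigenvalues of this linear operator on $\psi$ are differences between an eigenvalue of $M$ and one of $1,\beta,\dots,\beta^i$. For small $\gamma$ they are bounded away from zero. So a unique smooth $\psi$ cancels the part of degree $i$, and we continue by induction. The initial residual has no term linear in $v$, so $\Psi=O(|v|^2+\eps)$.

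Choose $D\ge5A+1$, so that $\kappa^D\le\kappa\sigma$, and set $z=\zeta-\Psi(y,v,\eps)$. At admissible times, expansion in $z$ and $\sigma\xi$ gives
\begin{equation}\label{eq:z0}
z'=Mz+\sigma(\xi^\perp,\xi^\perp)+O\big(\kappa(|z|+\sigma)\big),\qquad \xi^\perp=\xi-\Pi_y\xi .
\end{equation}
Setting $\xi=0$ changes the error term by only $O(\kappa\sigma)$. Now \eqref{eq:y} follows from \eqref{eq:y0}, and \eqref{eq:z} follows from \eqref{eq:z0} and $|y'-y|\le C\kappa$. Both forms of \eqref{eq:v} follow from \eqref{eq:v0}.

\paragraph{Step 4: The rod.}
Suppose $g_t\le-\delta$ and $t\ge\Lambda^2$. Since $\kappa\Lambda^2\to0$, we had $g\le-\delta/2$ during the previous $\lfloor\Lambda^2\rfloor$ steps. So \eqref{eq:z} gives $|z_t|\le C_\delta\sigma$. At earlier times $y_t$ is close to $y_0$, and $|z_t|\le C\eps$ because $|z_0|\le C\eps$. This proves \eqref{eq:dead}. It also shows that $|z|=O(\sigma)$ whenever the trajectory enters $\cC$.

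Inside $\cC$, equation \eqref{eq:z0} gives
\[
|b'|_{y'}\le\vartheta_1|b|_y+C\kappa|z|+C\sigma,\qquad
|a'|\ge\tfrac{1+\vartheta_1}{2}|a|-C\kappa|z|-C\sigma .
\]
For a large constant $C'$, these inequalities preserve the bound $|b|_y\le C'(\kappa|a|+\sigma)$. That bound holds on entry, so it holds throughout $\cC$.

In the noiseless step, $a'=-e^ga+R$ with $|R|\le C\kappa(|a|+\sigma)$, and $R$ is known at time $t$. Absorb $R|a|/(|a|+\sigma)$ into the multiplier. The remainder is $O(\kappa\sigma)$. Since $(1,1)=\frac34(1,2)+\frac14(1,-2)$, restoring the noise gives \eqref{eq:a}.

Finally, the contribution of $z$ to $q$ is $(3+O(|g|+\gamma))a\varphi+O(|b|)$. First-order eigenvalue perturbation gives $\Pi_y\nabla^3L_0[\varphi,\varphi]=\gr S$. The leading force in \eqref{eq:v0} is therefore $-\frac92a^2\gr S$, and $\gr g=(\frac94+O(|g|+\gamma))\gr S$. The terms involving $b$ or higher powers of $z$ are $O(\kappa a^2+\sigma)$. As $\sigma\le\kappa\eps$, this proves \eqref{eq:f}.
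\end{proof}

\section{Analysis of an Impact}\label{app:impact}

\subsection{The Blasius Profile}

\begin{lemma}\label{lem:blasius}
Problem \eqref{eq:blasius} has exactly one solution up to translation. It is defined on all of $\R$. As $x\to+\infty$, we have $F\to\infty$ and $F''\to0$, and $F'$ increases to a limit $k\in(0,\infty)$.
\end{lemma}

\begin{proof}
Write the equation as
\begin{equation}\label{eq:system}
F'=P,\qquad P'=B,\qquad B'=-FB .
\end{equation}
The linearization at $(-1,0,0)$ has eigenvalues $0,0,1$, and the last has eigenvector $(1,1,1)$. By the unstable manifold theorem, the solutions that approach this point exponentially as $x\to-\infty$ form a curve tangent to $(1,1,1)$. The sign of $B$ is preserved, and exactly one branch has $B>0$.

On that branch, $P$ is positive and increasing and $F>-1$. Thus $B'\le B$, and the solution is global. Since $F$ grows at least linearly, $B$ has a Gaussian tail and is integrable.
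\end{proof}

\subsection{Passage Through the Edge}

From here until Appendix~\ref{app:central}, we apply Lemma~\ref{lem:rod} with $\kappa=s^{2/3}$. The next lemma allows a general incoming speed $V$, so that it also applies to repeated impacts.

\begin{lemma}\label{lem:impact}
Let $V$ be deterministic, with $s\le V\le\Lambda^Cs$ and $\gamma^2=o(V)$. Let $y_*\in E$ be interior to $\cK$, and let $u_*\in T_{y_*}\Gamma$ satisfy $\ip{u_*}{n(y_*)}>0$. Assume that either
\[
\gamma=O(V),\qquad\text{or}\qquad V=s=o(\gamma)\ \text{ and }\ u_*=-\gr L_1(y_*).
\]
Let $t^-$ be a stopping time which, with probability tending to one, is admissible and satisfies
\[
y_{t^-}=y_*+o(1),\quad v_{t^-}=V(u_*+o(1)),\quad g_{t^-}=-\Lambda\sqrt V+O(V),\quad |z_{t^-}|\le C\eps .
\]
Then there is a stopping time $t^+$ such that, with probability tending to one, $t^+$ is admissible, $t^+-t^-\le C\Lambda V^{-1/2}$, $y_t=y_*+o(1)$ on $[t^-,t^+]$, and
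\[
v_{t^+}=-\Lambda V\big(4k\ip{u_*}{n(y_*)}\,n(y_*)+o(1)\big),\qquad g_{t^+}\le-\Lambda\sqrt V,\qquad |z_{t^+}|\le\eps .
\]
\end{lemma}

\begin{proof}
Condition on the past at $t^-$, on the stated event. Put
\[
\nu_*=\tfrac94\gr S(y_*),\qquad c_*=\ip{\nu_*}{u_*}>0,\qquad b_*=|\nu_*|^2 .
\]
We follow the iterates for at most $N=\lceil3\Lambda V^{-1/2}/c_*\rceil$ steps, stopping if $|z_t|>\kappa$ or $|v_t|>\Lambda^2V$. The estimates below give $|z_t|=O((\Lambda V)^{3/4})$ and $|v_t|=O(\Lambda V)$ up to $t^+$, so no such stop occurs. On this window, $y_t=y_*+o(1)$. Note also that $\Lambda^2\kappa N\to0$.

\paragraph{Step 1: The velocity.}
By the second form of \eqref{eq:v},
\[
v_{t+1}-v_{t^-}=\beta(v_t-v_{t^-})+f_t-\big(\gamma v_{t^-}+\eps\gr L_1(y_t)\big)+O(\Lambda^2V\kappa).
\]
The last term sums to $o(V)$. If $\gamma=O(V)$, the preceding bracket is $O(V^2)$ by \eqref{eq:scales}, and it too sums to $o(V)$. In the other case the bracket is $o(\gamma V)$, and its sum against powers of $\beta$ is $o(V)$.

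Define the accumulated impulse by $I_{t^-}=0$ and $I_{t+1}=\beta I_t+2a_t^2$. Equations \eqref{eq:f} and \eqref{eq:y} now give, uniformly on the window,
\begin{align}
v_t&=V(u_*+o(1))-I_t(\nu_*+o(1)),\label{eq:vI}\\
g_{t+1}-g_t&=(c_*+o(1))V-(b_*+o(1))I_{t+1}.\label{eq:gI}
\end{align}

\paragraph{Step 2: The delay.}
Let $t_1$ be the first time at which $|a_t|\ge V^{3/4}/\Lambda$. Until then $I_t=O(V/\Lambda)$, so $g$ rises by $(c_*+o(1))V$ per step. Let $t_*$ be the first time at which $g_t\ge0$. Up to $t_*$, equation \eqref{eq:a} gives $|a_t|\le C(\eps+N\sigma)$, so $t_*<t_1$. Write $\bar a=\sigma V^{-1/4}$.

On $[t^-,t_*]$, split the solution of the linear recursion \eqref{eq:a} into three parts. The initial value is multiplied by at most $e^{-c\Lambda^2}$ and contributes $o(\sigma)$. The errors contribute $O(N\kappa\sigma)=o(\sigma)$. The noise contributes a term with second moment at most $CN\sigma^2\le C\Lambda\bar a^2$, because $\tilde g_t$ is known at time $t$ and $\tilde g_t\le C\kappa$ before $t_*$. So $|a_{t_*}|\le\Lambda\bar a$ with probability tending to one.

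For $t=t_*+i\le t_1$ in the window, put
\[
G_i=\sum_{r=t_*}^{t-1}\tilde g_r=(1+o(1))\,\tfrac12c_*Vi^2+o(1).
\]
Solving \eqref{eq:a} gives
\[
(-1)^ie^{-G_i}a_t=a_{t_*}+X_i+o(\sigma),\qquad
X_i=\sigma\sum_{l=1}^{i}(-1)^le^{-G_l}\ip{j_{t_*+l-1}}{\xi_{t_*+l-1}} .
\]
Define $\widehat X_i$ for all $i\ge0$ by the same sum, with $G_l$ replaced by $\frac12c_*Vl^2$ and $j$ replaced by $\frac34\varphi(y_*)$. The squared differences between the two sets of coefficients sum to $o(\bar a^2)$. By Doob's inequality for the stopped difference, $\max_i|X_i-\widehat X_i|/\bar a\to0$ in probability. Doob's inequality also shows that $\max_i|\widehat X_i|/\bar a$ is bounded in probability, and that
\[
\sup_{i\ge\Lambda^{1/4}V^{-1/2}}|\widehat X_i-\widehat X_\infty|/\bar a\to0\quad\text{in probability}.
\]
The variable $\widehat X_\infty/\bar a$ is independent of the past at $t_*$. By Lindeberg's theorem, it tends in law to a nondegenerate Gaussian. Hence $|a_{t_*}+\widehat X_\infty|\le\delta\bar a$ has probability at most $C\delta+o(1)$, for each $\delta>0$.

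It follows that, with probability tending to one,
\[
\Lambda^{-1}\bar a\,e^{G_i}\le|a_{t_*+i}|\le2\Lambda\,\bar a\,e^{G_i}
\]
up to time $t_1$. The upper bound holds for all $i$, and the lower bound for $i\ge\Lambda^{1/4}V^{-1/2}$. The lower bound forces $t_1-t_*=O(\sqrt{\Lambda/V})$, so $t_1$ lies in the window. Together the bounds give
\[
G_{t_1-t_*}=\log(V/\sigma)+O(\log\Lambda)=(1+o(1))\Lambda .
\]
Therefore
\begin{equation}\label{eq:overshoot}
g_{t_1}=(1+o(1))\,\hat g,\qquad\text{where }\ \hat g=\sqrt{2c_*V\Lambda}.
\end{equation}
The rest of the proof is deterministic.

\paragraph{Step 3: The impulse.}
Set $h=2\hat g$ and
\[
F_t=-\frac{g_t}{\hat g},\qquad P_t=\frac{b_*I_t}{2\hat g^2},\qquad B_t=\frac{b_*a_t^2}{2\hat g^3}.
\]
Equations \eqref{eq:gI} and \eqref{eq:a} become
\begin{equation}\label{eq:euler}
\begin{aligned}
F_{t+1}-F_t&=h\big((1+o(1))P_{t+1}+O(1/\Lambda)\big),\\
P_{t+1}-P_t&=hB_t-\gamma P_t,\\
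\log B_{t+1}-\log B_t&=h\big(-F_t+o(1)\big).
\end{aligned}
\end{equation}
The third line holds while $|a_t|\ge\eps$, since then $\kappa+\sigma/|a_t|=o(h)$. In that range, $a_t$ changes sign at each step. Also $\gamma\sqrt\Lambda/h\to0$, because $\gamma^2=o(V)$. Thus \eqref{eq:euler} is a consistent one-step scheme for \eqref{eq:system}.

At $t_1$ we have $F=-1+o(1)$, $0\le P=O(\Lambda^{-2})$ and $B\asymp\Lambda^{-7/2}$. While $F\le-\frac12$ and $B\le\frac1{100}$, the variable $B$ grows by a factor of at least $e^{h/3}$ per step. This stretch therefore lasts $O(h^{-1}\log\Lambda)$ steps. Summing geometric series gives
\begin{equation}\label{eq:tail}
0\le P_t\le4B_t+O(\Lambda^{-2}),\qquad |F_t+1|\le20B_t+o(1).
\end{equation}
So the stretch ends at a time $t_2$ at which $B$ first exceeds $\frac1{100}$. Put $x=h(t-t_2)$. The growth rate of $B$ in $x$ is bounded, so the value of $x$ at $t_1$ tends to $-\infty$.

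Take any subsequence along which $(F,P,B)$ converges at $x=0$. By \eqref{eq:euler} and \eqref{eq:tail}, the scheme converges on compact subsets of $(-\infty,0]$ to a solution of \eqref{eq:system}. This solution satisfies
\[
B(0)=\tfrac1{100},\qquad 0<B(x)\le e^{x/3},\qquad |P|+|F+1|\le24B .
\]
It is therefore a translate of the solution in Lemma~\ref{lem:blasius}, namely the one for which $B$ first equals $\frac1{100}$ at $x=0$. That solution is global and does not depend on the subsequence. So the scheme converges to it on every compact subset of $\R$.

\paragraph{Step 4: The decay.}
Fix a small $\delta>0$. By Step 3, there is a fixed $x_0$ at which $F_t\ge1$, $B_t\le\delta$ and $|P_t-k|\le\delta$. Let $a^0$ be the value of $|a_t|$ there. Continue until $t^+=t_2+\lceil C_1\sqrt\Lambda/h\rceil$, where $C_1$ is a large constant independent of $\delta$. This time lies in the window.

While $P_t\ge k/2$, we have $F_t\ge1+k(x-x_0)/3$. Equation \eqref{eq:a} then gives
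\[
|a_t|\le a^0\exp\big(-c(x-x_0)-c(x-x_0)^2\big)+C\sigma/h .
\]
The rod thus adds at most $C\delta+o(1)$ to $P_t$. Friction removes $O(\gamma\sqrt\Lambda/h)=o(1)$. So $P_t\ge k/2$ persists, and $P_{t^+}=k+o(1)$ because $\delta$ was arbitrary.

For large $C_1$, we also obtain $g_{t^+}\le-\Lambda\sqrt V$ and $|z_{t^+}|\le e^{-2\Lambda}+C\sigma/h\le\eps$. Finally,
\[
I_{t^+}=\frac{2\hat g^2}{b_*}(k+o(1))=(4k+o(1))\,\Lambda V\,\frac{c_*}{b_*}.
\]
Substitute this in \eqref{eq:vI} and use $c_*\nu_*/b_*=\ip{u_*}{n(y_*)}\,n(y_*)$.
\end{proof}

\section{Motion Between Impacts}\label{app:flight}

\subsection{Drift and Flight}

Call the rod \emph{dormant} if $|z_t|\le C\eps$. It is dormant initially and at the end of each impact. By \eqref{eq:z}, it remains so while $g_t\le-\Lambda\sqrt s$, because $\kappa=o(\sqrt s)$ and $\sigma/\sqrt s=o(\eps)$.

Let $s\le V\le\Lambda^Cs$, and write $v_t=Vu_t$. While the rod is dormant and $u_t$ is bounded, \eqref{eq:y} and \eqref{eq:v} give
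\begin{equation}\label{eq:free}
\begin{aligned}
y_{t+1}-y_t&=V\big(u_{t+1}+o(1)\big),\\
u_{t+1}-u_t&=V\big(\mathrm{II}(u_t,u_t)+o(1)\big)-\gamma u_t-\frac{\eps}{V}\big(\gr L_1(y_t)+o(1)\big).
\end{aligned}
\end{equation}
Here $\mathrm{II}$ is the second fundamental form of $\Gamma$. It accounts for the component of $v_{t+1}$ normal to $T_{y_t}\Gamma$. We use \eqref{eq:free} at two scales.

\paragraph{Drift.}
Take $V=s$, so that $\eps/V=s+\gamma$. If $\mu>0$, then \eqref{eq:free} is a consistent one-step scheme for \eqref{eq:stable}. Gronwall's inequality gives $(y_t,u_t)=(y(st),\dot y(st))+o(1)$ on bounded intervals of slow time, for as long as the rod is dormant.

If $\mu=0$, the second equation reads $u_{t+1}=\beta u_t-\gamma\gr L_1(y_t)+o(\gamma)$. From any bounded initial value, $u_t$ stays bounded, and $u_t+\gr L_1(y_t)=O(\beta^t)+o(1)$. So $y_t$ follows gradient flow, and the velocities converge at positive slow times.

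Suppose the limiting path first meets $E$ transversally at time $\tau_1$. Let $t^-$ be the first time at which $g_t\ge-\Lambda\sqrt s$. The rod is dormant until then. The limiting path lies in $\Omega$ before $\tau_1$ and crosses $E$ at $\tau_1$, so $st^-\to\tau_1$. The conditions on $t^-$ in Lemma~\ref{lem:impact} therefore hold with $V=s$ and $u_*=\dot y(\tau_1)$. Its first alternative applies if $\mu>0$, and its second if $\mu=0$.

\paragraph{Flight.}
Suppose $\rho>0$, and start at the end of an impact with $V=\Lambda^js$ for some $j\ge1$. Then $\gamma=O(V)$ and $\eps/V^2=s(s+\gamma)/V^2\to0$. In the time $Vt$, the scheme \eqref{eq:free} converges on bounded intervals to geodesic motion with friction coefficient $\lim\gamma/V$.

The initial velocity points transversally into $\Omega$, so $g_t$ at first keeps decreasing. The rod thus stays dormant, and the approximation holds for as long as the geodesic remains in $\Omega$. If the geodesic returns to $E$ transversally, it holds until $g_t$ returns to the level $-\Lambda\sqrt V$.

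\subsection{Proofs of Theorems \ref{thm:impact}, \ref{thm:catapult} and \ref{thm:runaway}}

At admissible times, $w_t=y_t+o(1)$. When the rod is dormant and $|v_t|\le\Lambda^Cs$, we also have $p_t=v_t+O(\eps+|v_t|^2)=v_t+o(s)$.

\begin{proof}[Proof of Theorem~\ref{thm:impact}]
If $\gamma\le s$, then $\gamma^2/s\le\gamma$. Otherwise $\gamma^2/s\le2\gamma^3/\eps$. Hence $\gamma^2=o(s)$. The drift analysis provides $t^-$, and Lemma~\ref{lem:impact} with $V=s$ provides $t^+$. The impact takes slow time $O(\Lambda\sqrt s)=o(1)$.
\end{proof}

If $\rho>0$, then $\gamma=O(\Lambda s)$, so the condition $\gamma^2=o(s)$ holds automatically.

\begin{proof}[Proof of Theorem~\ref{thm:catapult}]
Here $\mu=0$. By the drift analysis and Lemma~\ref{lem:impact}, the iterates follow gradient flow to the first impact. They leave it with velocity $-\Lambda s(4k\alpha n+o(1))$.

Apply the flight analysis with $V=\Lambda s$, for which $\gamma/V\to1/\rho$. Fix a large $R$. After $\lceil R/\gamma\rceil$ steps, the iterates have covered a length $4k\rho\alpha(1-e^{-R})+o(1)$ of the geodesic. Their speed is then at most $C\gamma e^{-R}$.

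From then on, the second form of \eqref{eq:v} gives $|v_{t+1}|\le(1-\gamma/2)|v_t|+C\eps$. The speed falls to $O(s)$ within $O(\gamma^{-1}\log\Lambda)$ further steps. These steps take slow time $O(\log\Lambda/\Lambda)$ and cover a distance $O(e^{-R})+o(1)$. The endpoint of the geodesic is in $\Omega$, so the rod stays dormant.

Since $R$ is arbitrary, the iterates reach the endpoint \eqref{eq:jump} up to $o(1)$, with speed $O(s)$ and a dormant rod. The drift analysis applies again from there. Induction over the finitely many impacts completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:runaway}]
The drift analysis and Lemma~\ref{lem:impact} give the outgoing velocity at $y^{(1)}$. Suppose the iterates leave $y^{(j)}$ along $-n$ with the stated speed. Take $V=\Lambda^js$. Then $\gamma/V\to0$, so the flight follows $\ell_j$ at asymptotically constant speed. It covers any fixed length in $O(1/V)=o(1/s)$ steps.

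If $j<J$, stop when $g_t$ returns to $-\Lambda\sqrt V$ near $y^{(j+1)}$. The first alternative of Lemma~\ref{lem:impact} applies, with $\ip{u_*}{n}=(4k)^j\alpha_1\cdots\alpha_{j+1}$. This gives the claim for $j+1$.
\end{proof}

\section{Convergence to the Central Flow}\label{app:central}

\subsection{Proof of Theorem \ref{thm:central}}

When $\rho=0$, the number of contacts can diverge and the rod need not become dormant between them. We therefore prove bounds that hold uniformly in time.

Here $s=o(\gamma)$ and $\eps\sim\gamma s$. Set
\[
\omega=\sqrt{\Lambda s},\qquad \kappa=\omega(\omega+\gamma)^{1/4},\qquad I_0=0,\qquad I_{t+1}=\beta I_t+\|z_t\|^2 .
\]
Then $\omega^2=o(\gamma)$ and $\kappa=o(\omega)$. Apply Lemma~\ref{lem:rod} with this $\kappa$, taking $\cK$ to be a compact neighborhood of the central flow path.

Choose small constants $c_1\gg\delta_0\gg\delta_1>0$, in that order, and then a large constant $K$. Put $N=\lceil\delta_1/s\rceil$, so that $\beta^N\le e^{-\Lambda}\le s$. Stop the process when $t\ge T/s$, when $y_t$ leaves $\cK$, or when one of the bounds
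\begin{equation}\label{eq:boot}
g_t\le K\omega,\qquad |v_t|,|z_t|\le\kappa,\qquad \sum_{r=t-N}^{t}|v_r|\le\delta_0
\end{equation}
fails. Terms with negative indices are omitted. The estimates below hold up to and including the stopping time. Steps 2--4 show that, with probability tending to one, none of the bounds \eqref{eq:boot} causes the stop.

\paragraph{Step 1: The impulse lowers the sharpness.}
By \eqref{eq:v},
\[
|v_{t+1}|\le(\beta+C|v_t|)|v_t|+C(\|z_t\|^2+\eps).
\]
Iterating over the last $N$ steps, and using the third bound in \eqref{eq:boot}, gives
\begin{equation}\label{eq:vbound}
|v_t|\le C(s+I_t).
\end{equation}
Since $\beta^{t-r}I_r\le I_t$, it follows that
\[
\sum_{r=t-N}^{t-1}\beta^{t-1-r}|v_r|^2\le C\delta_0(s+I_t),\qquad
\sum_{r=t-N}^{t-1}\beta^{t-1-r}|v_r||z_r|\le C\sqrt{\delta_0}\,(s+I_t).
\]
The second estimate follows from the first by Cauchy--Schwarz.

Suppose $g_t\ge-c_1$. The last $N$ positions then lie in $\cC$, within $C\delta_0$ of $y_t$. For these times, \eqref{eq:f} gives $\ip{\gr g(y_t)}{f_r}\le-c\|z_r\|^2+C\sigma^2$. Unroll the second form of \eqref{eq:v} over these steps, pair it with $\gr g(y_t)$, and use \eqref{eq:y}. For small $\delta_0$, we obtain
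\begin{equation}\label{eq:push}
g_t-g_{t-1}\le Cs-cI_t\qquad\text{whenever } g_t\ge-c_1 .
\end{equation}
The constants in \eqref{eq:vbound} and \eqref{eq:push} do not depend on $\delta_0$, $\delta_1$ or $K$.

\paragraph{Step 2: Noise limits the overshoot.}
Let $W(a)=1/(a^2+\hat a^2)$, where $\hat a^2=K_0\sigma^2/\omega$ and $K_0$ is a large constant. Suppose $g_t\ge\omega$. Put $\tilde a=e^{\tilde g_t}a_t$ and $X=\tilde a^2/\hat a^2$. Let $\upsilon\in[c,C]$ be the conditional variance of $\ip{j_t}{\xi_t}$.

Since $\tilde g_t\ge\omega/2$, equation \eqref{eq:a} and Taylor's theorem give, uniformly in $X$,
\[
\frac{W(\tilde a)}{W(a_t)}\le1-\frac\omega2\,\frac{X}{1+X},\qquad
\frac{\mathbb E_t\,W(a_{t+1})}{W(\tilde a)}=1+\frac{\omega\upsilon}{K_0}\,\frac{3X-1}{(1+X)^2}+o(\omega).
\]
If $K_0\ge12\sup\upsilon$, the product of the two ratios is at most $1-c\omega$.

We have $\frac12\le W\le\hat a^{-2}$ up to the stopping time. So the probability that the process runs with $g\ge\omega$ through a given block of $N'$ steps is at most $\sigma^{-2}e^{-c\omega N'}$. By \eqref{eq:push}, exceeding $K\omega$ requires such a block with $N'\ge c(K-1)\omega/s$. A union bound shows that this has probability at most
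\[
(1+T/s)\,\sigma^{-2}e^{-c(K-1)\Lambda},
\]
which tends to zero for large $K$. From now on, we work on the event that $g_t\le K\omega$ throughout.

\paragraph{Step 3: The rod and its impulse stay small.}
We claim that, for a large constant $K_1$,
\begin{equation}\label{eq:zbound}
\|z_t\|^2\le K_1\omega^2(\omega+\gamma).
\end{equation}
Suppose this first fails at $t+1$. By \eqref{eq:z}, we must have $g_t\ge-\omega$. During the preceding $\lceil1/\omega\rceil$ steps the center moved by $o(1)$, so \eqref{eq:push} applies to all of them.

The growth rate in \eqref{eq:z} is at most $(K+1)\omega$. Hence $\|z_r\|^2\ge c_KK_1\omega^2(\omega+\gamma)$ throughout those steps, where $c_K>0$ does not depend on $K_1$. On their later half, $I_r\ge c_K'K_1\omega^2$. Summing \eqref{eq:push} gives
\[
g_t\le(K+1-c_K''K_1)\,\omega .
\]
For large $K_1$, this contradicts $g_t\ge-\omega$ and proves \eqref{eq:zbound}.

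Next we claim that $I_t=O(\omega^2)$. If $\gamma\ge\omega$, this follows by summing \eqref{eq:zbound} against powers of $\beta$. Otherwise $\|z_t\|^2=O(\omega^3)$. Consider a maximal stretch on which $I_t\ge K_2\omega^2$, with $K_2$ a large constant. On it, \eqref{eq:push} shows that $g$ falls by at least $\omega^2$ at each step that ends above $-c_1$. After $O(1/\omega)$ steps, $g\le-\omega$ for the rest of the stretch.

From then on, \eqref{eq:z} contracts $\|z_t\|$ by a factor $1-\omega/2$ per step, down to the level $O(\sigma/\omega)$. The whole stretch thus raises $I_t$ by at most $O(\omega^2)+O(\sigma^2/(\omega^2\gamma))=O(\omega^2)$. This proves the claim. Combining it with \eqref{eq:vbound} and \eqref{eq:zbound}, we get
\begin{equation}\label{eq:small}
|v_t|+I_t=O(\omega^2)=o(\gamma),\qquad |v_t|+|z_t|=o(\kappa).
\end{equation}

\paragraph{Step 4: The path has bounded speed in slow time.}
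Let $\mathcal J$ be an interval of at most $N+1$ steps, and fix $\delta\in(0,c_1/2)$. Let $t'$ be the last time in $\mathcal J$ at which $g\ge-\delta$, if there is one. By the third bound in \eqref{eq:boot}, inequality \eqref{eq:push} applies on $\mathcal J$ up to $t'$. Summing it gives
\[
c\sum_{r\in\mathcal J,\ r\le t'}I_r\le Cs|\mathcal J|+K\omega+\delta .
\]
On the rest of $\mathcal J$, which is all of it if $t'$ does not exist, \eqref{eq:dead} gives $|z_r|\le C\eps$. By \eqref{eq:small}, the sum of $I_r$ over that part is $O(\omega^2/\gamma+N\eps^2/\gamma)=o(1)$.

Now use that $\delta$ is arbitrary, together with \eqref{eq:vbound} and the identity $\|z_r\|^2=I_{r+1}-I_r+\gamma I_r$. We obtain, uniformly in $\mathcal J$,
\begin{equation}\label{eq:lip}
\sum_{r\in\mathcal J}\Big(|v_r|+\frac{\|z_r\|^2}{\gamma}\Big)\le Cs|\mathcal J|+o(1).
\end{equation}
Since $\delta_1\ll\delta_0$, the third bound in \eqref{eq:boot} never fails.

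\paragraph{Step 5: Identification of the limit.}
Sum the second form of \eqref{eq:v} over $r<t$ and divide by $\gamma$. By \eqref{eq:small} and \eqref{eq:lip}, both $v_t/\gamma$ and $\gamma^{-1}\sum|v_r|^2$ are $o(1)$. So is $\gamma^{-1}\sum|v_r||z_r|$, by Cauchy--Schwarz. Using \eqref{eq:y}, we find
\[
y_t=y_0-s\sum_{r<t}\gr L_1(y_r)+\frac1\gamma\sum_{r<t}f_r+o(1).
\]
By \eqref{eq:lip} and the Arzel\`a--Ascoli theorem, any sequence of these stopped paths has a subsequence that converges uniformly in slow time to a Lipschitz path. The limit lies in $\Omega\cup E$, because $g_t\le K\omega$.

Along a further subsequence, the measures with mass $a_r^2/\gamma$ at slow time $sr$, for $y_r\in\cC$, converge weakly. By \eqref{eq:lip}, the limiting measure has a bounded density. By \eqref{eq:dead}, both this density and the contribution of $f_r$ vanish when the path is in $\Omega$. Equation \eqref{eq:f} now shows that the limiting path solves \eqref{eq:central}.

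That equation has at most one solution. Indeed, on compact sets,
\[
\ip{n(y)}{y-\tilde y}\ge-C|y-\tilde y|^2\qquad\text{for } y\in E,\ \ \tilde y\in\Omega\cup E .
\]
The multiplier of a Lipschitz solution is bounded. So two solutions satisfy $\frac{d}{d\tau}|y-\tilde y|^2\le C|y-\tilde y|^2$, and they coincide.

The limit is therefore the central flow. It stays in the interior of $\cK$, so the process does not stop before time $T/s$. As $w_t=y_t+o(1)$, the theorem follows. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}

Sufficiency is Theorem~\ref{thm:central}. If the condition fails, pass to a subsequence along which $\mu$ exists and $\rho\in(0,\infty]$.

If $\mu>0$, the iterates initially converge to a solution of \eqref{eq:stable} with zero initial velocity. The central flow has nonzero initial velocity, since gradient flow reaches the edge. The two paths therefore differ.

If $\mu=0$, the drift analysis and Lemma~\ref{lem:impact} apply at the first contact. A short initial arc of the inward normal geodesic lies in $\Omega$. By the flight analysis, the iterates cover a fixed positive length of it in slow time $o(1)$. This rules out uniform convergence to any continuous path. \qed

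\end{document}
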